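# The Price of the Policy Class in Offline Reinforcement Learning with Local Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning with a correct model class pays nothing for the size of the policy class $\Pi$. Under local misspecification, where each policy may have its own accurate model, the existing guarantee pays $\sqrt{\log|\Pi|/n}$ even when every local error is zero. We determine the true price. For horizon $H$, coverage $\zeta$ and local errors at most $\epsilon$, it is $\min\{\sqrt u,(uv)^{1/3},\sqrt v\}$ up to universal constants, where $u=H^2\zeta\epsilon$ and $v=H\zeta\log|\Pi|/n$. In particular, regret of order $H\sqrt{\zeta\epsilon}$ is attainable with a sample size independent of $\Pi$, and no smaller order is. Our algorithm learns one model, plans in it, and needs no value function class. When the local models are exact, it is also unnecessary to know the behavior distribution.

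## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from logged transitions. In large state spaces, a common approach is to rely on a class $\mathcal T$ of dynamics models.

If $\mathcal T$ contains the true dynamics, the required amount of data grows with $\log|\mathcal T|$, and the number of candidate policies is irrelevant (Uehara and Sun 2022). Dong, Flet-Berliac, Nie and Brunskill (2023) observed that much less should suffice: a policy only needs a model that is accurate where that policy goes. They select a model and a policy jointly, and their statistical error contains $\log|\Pi|$. For the class of all deterministic policies this equals $|\mathcal S|\log|\mathcal A|$, which cancels the benefit of function approximation.

*If every policy has a locally accurate model, must the learner pay for the number of policies?* The local models can be unrelated to each other, which suggests that it must. However, policies covered by the same data have to overlap, and their models nearly agree on the overlaps. The answer depends on whether the overlaps are large enough to survive the local errors.

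Let $\epsilon$ be the largest local error over $\Pi$, and put

$$\psi(u,v)=\min\{\sqrt u,\ (uv)^{1/3},\ \sqrt v\}.$$

We show that, for returns in $[0,1]$, the minimax regret is of order

$$\min\Big\{1,\ \ H^2\epsilon+\psi\Big(H^2\zeta\epsilon,\ \frac{H\zeta\log|\Pi|}{n}\Big)+\sqrt{\frac{H\zeta\log|\mathcal T|}{n}}\Big\}.\tag{1}$$

Our bounds on the first two terms match up to universal constants. On the last term they differ by a factor $\sqrt H\log n$.

The upper bound is Theorem 6. It rests on a packing lemma showing that a small core set of tests, chosen before seeing the data, can stand in for all of $\Pi$. The lower bound is Theorem 8, whose first two terms need only two models. Theorem 7 removes the estimated behavior distribution when $\epsilon=0$. Proposition 9 shows that joint selection can have constant regret on instances where our regret vanishes. The results are statistical, and we make no claim of computational efficiency.

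## 2 Related Works

Uehara and Sun (2022) and Wang et al. (2024) give policy-free bounds when $\mathcal T$ contains the truth. Liu et al. (2025) build test functions from candidate models under the same assumption. Amortila, Cao and Krishnamurthy (2024) show that distribution shift need not amplify uniform misspecification. Under local misspecification, in contrast, amplification is unavoidable once $\Pi$ is large.

Table 1 compares the bounds. Dong et al. charge the local error of the comparator and the error of a value class $\mathcal G$. We charge the largest local error in $\Pi$ and use no $\mathcal G$. A policy-free bound cannot depend on the comparator's error alone, since that error is zero in our main hard instance.

| Result | Models | Cost of $\Pi$ | Needs $\mathcal G$ | Needs $\hat\mu$ |
|---|---|---|---|---|
| Uehara and Sun; Wang et al. | globally exact | none | no | no |
| Dong et al. | locally accurate | $\sqrt{Hv}$ | yes | yes |
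| Theorem 6 | locally accurate | $\psi(u,v)$, optimal | no | yes |
| Theorem 7 | locally exact | none | no | no |

*Table 1: Dependence on the policy class, with $u,v$ as in the abstract.*

The closest supervised problem is multi-group learning (Rothblum and Yona 2021; Tosh and Hsu 2022; Bergam, Deng and Hsu 2026). For noiseless labels, Ardeshir et al. (2026) search over all concepts that agree with some hypothesis on each group, and we use the analogous search space. Their bound for one fixed group does not depend on the group class, while their simultaneous bound pays its VC dimension. In our problem the observations are random, the local fits are approximate, and the groups depend on the unknown dynamics.

We use the recursively clipped occupancy of Huang, Chen and Jiang (2023) and pairwise tests in the tradition of Yatracos (1985). The square-root threshold is a form of the Johnson (1962) bound. The packing proof uses posterior resampling, as in Mossel et al. (2022). Theorem 7 uses the idea of sample compression (Littlestone and Warmuth 1986). The lower bound $H^2\epsilon$ adapts the hidden-subset construction of Foster et al. (2022).

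## 3 Problem Setup

The spaces $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. The initial state is $s_0$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The reward $r$ is known and takes values in $[0,1/H]$. We write $x=(s,a)$, $z=(x,s')$ and $P(z)=P(s'\mid x)$. Under dynamics $P$, a policy $\pi$ has normalized discounted occupancy $\rho^\pi_P$ and return $\eta(P,\pi)=H\langle\rho^\pi_P,r\rangle\in[0,1]$.

The data are $n\ge2$ independent transitions $z_i=(x_i,s_i')$, with $x_i\sim\mu$ and $s_i'\sim T^\star(x_i)$. Their empirical mean is denoted $\hat{\mathbb E}$. The learner has a class $\mathcal T$ of $M\ge2$ models, a finite class $\Pi$ of stationary policies, a cutoff $\zeta\in[1,n]$, a distribution $\hat\mu$, and a number $\xi\ge\mathrm{TV}(\mu,\hat\mu)$.

**Definition 1.** For any dynamics $P$, let

$$\epsilon(P)=\max_{\pi\in\Pi}\ \min_{T\in\mathcal T}\ \mathbb E_{x\sim\rho^\pi_P}\,\mathrm{TV}(T(x),P(x)).$$

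The inner minimizer, with ties broken by a fixed rule, is the *label of $P$ at $\pi$*. For a pair $\mathbf P=(P,P')$, the label is the pair of labels, and $\epsilon(\mathbf P)=\max\{\epsilon(P),\epsilon(P')\}$.

We write $\epsilon=\epsilon(T^\star)$, which is $\max_\pi\epsilon_\rho(\pi)$ in the notation of Dong et al. The learner does not know it. We also use their coverage error

$$\epsilon_\mu(\pi)=\rho^\pi_{T^\star}\{x:\rho^\pi_{T^\star}(x)>\zeta\hat\mu(x)/2\}.$$

The total mass of a measure $\nu$ is $|\nu|$, and $0/0=0$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve only universal constants.

## 4 Main Results

We first make returns pessimistic. For a cap $\kappa>0$, consider the map

$$F\sigma(s,a)=\min\Big\{\kappa\hat\mu(s,a),\ \pi(a\mid s)\Big[(1-\gamma)\mathbf 1\{s=s_0\}+\gamma\sum_x\sigma(x)P(s\mid x)\Big]\Big\}.$$

It is monotone and a $\gamma$-contraction in $\ell_1$. Let $\bar\rho^\pi_{P,\kappa}$ be its fixed point, and let $\bar\eta_\kappa(P,\pi)=H\langle\bar\rho^\pi_{P,\kappa},r\rangle$.

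**Lemma 2.**

(a) If $0\le\sigma\le F\sigma$, then $\sigma\le\bar\rho^\pi_{P,\kappa}$.

(b) We have $\bar\eta_\kappa\le\eta$ and $\bar\eta_{\zeta/2}(T^\star,\pi)\ge\eta(T^\star,\pi)-H\epsilon_\mu(\pi)$.

(c) If $T$ is the label of $P$ at $\pi$, then $|\bar\eta_\kappa(P,\pi)-\bar\eta_\kappa(T,\pi)|\le2H\epsilon(P)$ and $\mathbb E_{\rho^\pi_T}\mathrm{TV}(T,P)\le3H\epsilon(P)$.

**Comparing two local models.** The usual simulation lemma weights errors by the occupancy of one model. Two local models can only be compared where both claim to be accurate, so we need a different decomposition.

Fix a *configuration* $(\pi,\mathbf T,\kappa)$, where $\pi\in\Pi$, $\mathbf T=(T,T')\in\mathcal T^2$ and $\kappa\in\{\zeta/2,\zeta\}$. Dividing $\bar\rho^\pi_{T,\kappa}$ by the bracket in its fixed-point equation gives a substochastic policy $\tilde\pi\le\pi$. Its occupancy under $T$ is $\bar\rho^\pi_{T,\kappa}$.

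A *path* $\tau=(z_1,\dots,z_h)$ is a sequence of consecutive transitions from $s_0$. Write $\tau^-$ for the path without its last transition $z_\tau$, and $\tau\to z$ if $z_\tau=z$. For dynamics $A$, put

$$p_A(\tau)=\prod_{i\le h}\gamma\,\tilde\pi(x_i)A(z_i),\qquad q_A(\tau)=p_A(\tau^-)\,\gamma\,\tilde\pi(x_h),\qquad q=q_T,$$

where $\tilde\pi(x)=\tilde\pi(a\mid s)$. Summing over paths gives

$$\sum_{\tau\to z}q_A(\tau)\le H\rho^\pi_A(x),\qquad\sum_{\tau\to z}q(\tau)\le H\zeta\hat\mu(x).\tag{2}$$

A path is *balanced* if it and all its prefixes satisfy $p_T>0$ and $p_{T'}/p_T\in[1/2,2]$. A nonempty path $\tau$ is *active* if $\tau^-$ is balanced and $p_T(\tau)+p_{T'}(\tau)>0$. Let $\ell=|T-T'|/(T+T')$.

**Lemma 3.** There are weights $g(\tau)\in[\ell(z_\tau),1]$ on active paths, not depending on $r$, such that the *signal* $S(\tau)=q(\tau)g(\tau)|T-T'|(z_\tau)$ satisfies

$$\bar\eta_\kappa(T,\pi)-\bar\eta_{2\kappa}(T',\pi)\le21|S|.\tag{3}$$

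Moreover, for every balanced path $\omega$, including the empty one,

$$\sum_{\tau\succ\omega}q(\tau)g(\tau)^2(T+T')(z_\tau)\le15\,p_T(\omega),\tag{4}$$

where the sum is over active proper extensions of $\omega$.

For $\beta\in[0,1]$, split $S$ into a *weak* part $S^{\le\beta}$, supported where $\ell(z_\tau)\le\beta g(\tau)$, and a *strong* part $S^{>\beta}$. Note that $S^{\le1}=S^{>0}=S$, and that $|S|\le15$ by (4). The strong part can be tested at a fast rate, so we will test it for every policy. The weak part will be tested only through the core set.

### 4.1 Learning One Model from a Core Set of Tests

A signal built for $\mathbf T$ can be reused for another pair of models, provided that this pair preserves the transitions along its paths. We now quantify this.

Mark the transitions of a path as $y_i=(z_i,0)$ for $i<h$ and $y_h=(z_h,1)$. Put $c(z,0)=\min\{T(z),T'(z)\}$ and $c(z,1)=|T-T'|(z)$. All marks on the support of $S$ have $c>0$, and we consider only marks with $c>0$. For pairs of dynamics $\mathbf A=(A,A')$ and $\mathbf B=(B,B')$, define

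$$d(\mathbf A,\mathbf B)(y)=\min\Big\{1,\ \frac{|A-B|(z)+|A'-B'|(z)}{c(y)}\Big\}.$$

This satisfies the triangle inequality at each $y$. For a measure $0\le R\le S$ and a function $f$ from marks to $[0,1]$, define

$$R^f(\tau)=R(\tau)\prod_{i\le h}(1-f(y_i)),\qquad\nu[R,f](y)=\sum_\tau R(\tau)\sum_{i:\,y_i=y}\ \prod_{j<i}(1-f(y_j)).$$

If a path is deleted with probability $f(y)$ at each mark $y$, then $R^f$ is the surviving measure and $\nu[R,f]$ counts visits up to deletion. Telescoping gives

$$|R|-|R^f|=\langle\nu[R,f],f\rangle.\tag{5}$$

For $\mathbf U\in\mathcal T^2$ and $f=d(\mathbf T,\mathbf U)$, define the test

$$\phi_{R,\mathbf U}(z)=\frac{\nu[R,f](z,1)}{\hat\mu(x)\,(T-T')(z)}\,\mathbf 1\{f(z,1)<1\},$$

with value zero where the denominator vanishes. By (2), $|\phi_{R,\mathbf U}|\le H\zeta$. Dynamics $P$ *pass $\phi$ at level $L$* if some distribution $\mu'$ with $\mathrm{TV}(\mu',\hat\mu)\le\xi$ satisfies

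$$|\mathbb E_{\mu'\otimes P}\,\phi-\hat{\mathbb E}\phi|\le\sqrt{2L\,\mathbb E_{\mu'\otimes P}[\phi^2]/n}+2H\zeta L/n.$$

**Lemma 4.** Let $\mathbf P$ have label $\mathbf U$ at $\pi$, and let $f=d(\mathbf T,\mathbf U)$. If both members of $\mathbf P$ pass $\phi_{R,\mathbf U}$ at level $L$, then

$$|R^f|\lesssim H^2\epsilon(\mathbf P)+H\zeta\xi+\sqrt{\mathcal V(R)H\zeta L/n}+H\zeta L/n,$$

where $\mathcal V(R)=\sum_{\tau:R(\tau)>0}q(\tau)g(\tau)^2(T+T')(z_\tau)\le15$.

The next lemma is the main step. Let $\mathcal B=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$.

**Lemma 5 (Core set).** Fix $\mathbf T$, $\kappa$ and $\beta,\Delta\in\mathcal B$. Call a pair $\mathbf P$ *admissible* if

$$\epsilon(\mathbf P)\le\epsilon_0:=10^{-9}\min\Big\{\frac\Delta H,\ \frac{\Delta^2}{\beta H^2\zeta}\Big\}$$

and there is a policy at which $\mathbf P$ has label $\mathbf T$ and $|S^{\le\beta}|\ge3\Delta$. There is a data-independent list $(\pi_k,R_k)_{k\le K}$, with $R_k$ dominated by the signal of $(\pi_k,\mathbf T,\kappa)$, such that:

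(a) $K\le\exp(CH\log M\log^2n)$.

(b) Every admissible $\mathbf P$ is *detected* by some $k$. That is, its label $\mathbf U$ at $\pi_k$ satisfies $|R_k^{\,d(\mathbf T,\mathbf U)}|\ge\Delta$.

> **Algorithm 1: Core-set model learning**
>
> 1. Let $\Phi_0$ contain $\phi_{R_k,\mathbf U}$ for every list in Lemma 5, every $k$ and every $\mathbf U\in\mathcal T^2$.
> 2. Let $\Phi_1$ contain $\phi_{S^{>\beta},\mathbf T}$ for every configuration and every $\beta\in\mathcal B\cup\{0\}$. Add the zero test to both families.
> 3. Let $\hat T$ minimize $\epsilon(P)$ over all dynamics $P$ that pass every test in $\Phi_j$ at level $L_j=\log(4|\Phi_j|/\delta)$, for $j=0,1$. If none passes, choose $\hat T$ arbitrarily.
> 4. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\bar\eta_\zeta(\hat T,\pi)$.

The minimum exists by compactness. The model $\hat T$ does not depend on the reward and need not belong to $\mathcal T$.

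### 4.2 Safe Policy Improvement

**Theorem 6.** Let

$$u=H^2\zeta\epsilon,\qquad v=\frac{H\zeta}{n}\log\frac{nM|\Pi|}{\delta},\qquad v_0=\frac{H\zeta}{n}\Big(H\log M\log^2n+\log\frac1\delta\Big).$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$\eta(T^\star,\hat\pi)\ge\max_{\pi\in\Pi}\{\eta(T^\star,\pi)-H\epsilon_\mu(\pi)\}-C\Big(H^2\epsilon+H\zeta\xi+\min\{\sqrt v,\ \psi(u,v)+\sqrt{v_0}\}\Big).$$

The output therefore competes with every covered policy in $\Pi$, including a covered behavior policy. Since $\psi(u,v)\le\sqrt u$, the error has a bound that does not involve $|\Pi|$. For small $\Pi$, the term $\sqrt v$ saves a factor $\sqrt H$, up to logarithms, over the statistical error of Dong et al.

The proof has three steps. Apart from the terms $H^2\epsilon+H\zeta\xi$:

i. The tests in $\Phi_1$ bound the strong signal by $v/\beta$.

ii. The core tests bound the weak signal by $\sqrt{\beta u}+\sqrt{v_0}$.

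iii. Balancing the two bounds gives $\beta=(v^2/u)^{1/3}$ and the cube root.

For exact local models, a second algorithm needs neither $\hat\mu$ nor $\zeta$.

**Theorem 7.** Suppose $\epsilon=0$, and let $\zeta_\pi=\max_x\rho^\pi_{T^\star}(x)/\mu(x)$. There is an algorithm that uses no information about $\mu$ beyond the data and, with probability at least $1-\delta$, achieves

$$\eta(T^\star,\hat\pi)\ge\max_{\pi\in\Pi}\Big\{\eta(T^\star,\pi)-CH\log n\sqrt{\frac{\zeta_\pi\log(M/\delta)}{n}}\Big\}.$$

### 4.3 Illustrative Examples

Consider a single decision in a random context. Each of $N$ policies takes a risky action in a random fraction $\alpha$ of the contexts, choosing among $A\approx H\zeta$ risky actions. The risky actions of one hidden policy are better by about $\beta$, so missing that policy costs about $\alpha\beta$.

Two models suffice: one says that all risky actions are good, and the other says that none is. The first is exact for the hidden policy. For any other policy, the second is wrong only on the overlap with the hidden policy, which has probability $\alpha^2/A$. Local accuracy thus requires $\alpha^2\beta\lesssim u$. The data cannot identify the hidden policy when $\alpha\beta^2\lesssim v$. For $u,v\le1$, maximizing $\alpha\beta$ under these constraints gives $\psi(u,v)$.

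To state this formally, let $\hat\mu=\mu$ and $\xi=0$, and define

$$\mathfrak R=\sup\ \inf_{\hat\pi}\ \sup_{T^\star}\ \mathbb E\Big[\max_{\pi\in\Pi}\eta(T^\star,\pi)-\eta(T^\star,\hat\pi)\Big].$$

The outer supremum is over known $(\mathcal S,\mathcal A,r,\mu,\mathcal T,\Pi)$ with $|\mathcal T|\le M$ and $|\Pi|\le N$. The inner one is over dynamics with $\epsilon(T^\star)\le\epsilon$ and $\epsilon_\mu\equiv0$. The learner may randomize and may output policies outside $\Pi$.

**Theorem 8.** Let $16\le\zeta\le n$ and $4\le M\le N$. Put

$$G=H^2\epsilon+\psi\Big(H^2\zeta\epsilon,\frac{H\zeta\log N}{n}\Big),\qquad E=\sqrt{\frac{H\zeta\log M}{n}}.$$

Then

$$\min\{1,\ G+E\}\ \lesssim\ \mathfrak R\ \lesssim\ \min\{1,\ G+E\sqrt H\log n\}.$$

**Joint selection can overfit.** Dong et al. prove that learning one model *in $\mathcal T$* and then planning is suboptimal. Algorithm 1 avoids their example by leaving $\mathcal T$. There is also a separation in the opposite direction. When $\hat\mu=\mu$ and no weight is truncated, their algorithm maximizes, over $T\in\mathcal T$ and $\pi\in\Pi$,

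$$\eta(T,\pi)-H\max_{V\in\mathcal G}\Big|\hat{\mathbb E}\Big[\frac{\rho^\pi_T(x)}{\mu(x)}\big(\mathbb E_{T(x)}V-V(s')\big)\Big]\Big|.\tag{6}$$

**Proposition 9.** For every $n\ge16$ there is an instance with $T^\star\in\mathcal T$, $|\mathcal T|=2$, $\zeta=16$ and $\epsilon_\mu\equiv0$, and with a class $\mathcal G$ of size three containing every value function, on which maximizing (6) has regret $\gamma^2/2$ with probability at least $3/4$.

On these instances Algorithm 1 has expected regret $O(H\log n/\sqrt n)$.

## 5 Conclusion

Three questions remain. We do not know whether the factor $\sqrt H\log n$ in the model term can be removed. Both algorithms search over all dynamics, and an oracle-efficient version would be needed in practice. Our analysis also assumes independent transitions, and the rates for trajectory data may differ.

Under local misspecification, the policy class costs nothing when the local models are exact. Otherwise it costs nothing down to regret of order $H\sqrt{\zeta\epsilon}$, and below that level its cost is given by (1).

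## References

- Amortila, P., Cao, T., and Krishnamurthy, A. 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT.
- Ardeshir, N., Deng, S., Hsu, D., and Liu, J. 2026. Group-realizable multi-group learning by minimizing empirical risk. ALT. arXiv:2601.16922.
- Bergam, N., Deng, S., and Hsu, D. 2026. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208.
- Dong, K., Flet-Berliac, Y., Nie, A., and Brunskill, E. 2023. Model-based offline reinforcement learning with local misspecification. AAAI. arXiv:2301.11426.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- Huang, A., Chen, J., and Jiang, N. 2023. Reinforcement learning in low-rank MDPs with density features. ICML. arXiv:2302.02252.
- Johnson, S. 1962. A new upper bound for error-correcting codes. IRE Transactions on Information Theory.
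- Littlestone, N., and Warmuth, M. 1986. Relating data compression and learnability. Manuscript.
- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. 2025. Model selection for off-policy evaluation: New algorithms and experimental protocol. NeurIPS. arXiv:2502.08021.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. 2022. A second moment proof of the spread lemma. Preprint.
- Rothblum, G., and Yona, G. 2021. Multi-group agnostic PAC learnability. ICML.
- Tosh, C., and Hsu, D. 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML.
- Uehara, M., and Sun, W. 2022. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR.
- Wang, Z., Zhou, D., Lui, J., and Sun, W. 2024. Model-based RL as a minimalist approach to horizon-free and second-order bounds. Preprint.
- Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics.

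## A Missing Proofs

### A.1 High Probability Event

Take $\mu'=\mu$. By Bernstein's inequality, $T^\star$ fails a fixed test at level $L$ with probability at most $2e^{-L}$. The families $\Phi_0,\Phi_1$ do not depend on the data. Hence the event $\mathcal E$ that $T^\star$ passes every test has probability at least $1-\delta$.

On $\mathcal E$, the model $\hat T$ passes every test and $\epsilon(\hat T)\le\epsilon$. Counting the tests with Lemma 5(a) gives $H\zeta L_0/n\lesssim v_0$ and $H\zeta L_1/n\lesssim v$.

### A.2 Proof of Lemma 2

Part (a) follows by iterating $F$. Contraction gives $\|\sigma-\bar\rho\|_1\le H\|\sigma-F\sigma\|_1$ for every $\sigma$.

For $\rho=\rho^\pi_P$ we have $F\rho=\min\{\kappa\hat\mu,\rho\}\le\rho$. Thus $\bar\rho\le\rho$ and $\|\rho-\bar\rho\|_1\le H|(\rho-\kappa\hat\mu)_+|$. Since $0\le Hr\le1$, this proves (b).

Now apply the contraction inequality to the map for $T$, with $\sigma=\bar\rho^\pi_{P,\kappa}$. It yields

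$$\|\bar\rho^\pi_{P,\kappa}-\bar\rho^\pi_{T,\kappa}\|_1\le2H\,\mathbb E_{\rho^\pi_P}\mathrm{TV}(T,P)\le2H\epsilon(P).$$

Without the cap, the same argument gives $\|\rho^\pi_P-\rho^\pi_T\|_1\le2H\epsilon(P)$. These two bounds imply (c). ∎

### A.3 Proof of Lemma 3

Consider the following episode. At state $s$, choose $a$ with probability $\tilde\pi(a\mid s)$, and stop with payoff zero with the remaining probability. After choosing $a$, stop with probability $1-\gamma$ and receive $Hr(s,a)$. Otherwise make a transition. Under $T$, the expected payoff is $\bar\eta_\kappa(T,\pi)$.

Now also stop, with payoff zero, as soon as the path is unbalanced. Call this *truncation*. Let $J,J'$ be the resulting expected payoffs under $T,T'$.

Under $T'$, the normalized occupancy $\sigma'$ of the truncated episode is at most $2\bar\rho^\pi_{T,\kappa}\le2\kappa\hat\mu$. It is also at most $\pi$ times its own inflow, because stopping only removes mass. Hence $\sigma'\le F\sigma'$ for the map with dynamics $T'$ and cap $2\kappa$. Lemma 2(a) gives $J'\le\bar\eta_{2\kappa}(T',\pi)$.

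Work under the equal mixture of the two truncated episode laws. Each step reveals the next transition or the end of the episode. Then

$$X=\frac{p_T-p_{T'}}{p_T+p_{T'}}$$

is a martingale in $[-1,1]$ that starts at zero and changes only at transitions. The difference of the two episode laws has density $2X_\infty$, so $J-J'\le\mathbb E|X_\infty|$. Truncation implies $|X_\infty|>1/3$, so its probability under $T$ is at most $6\mathbb E|X_\infty|$. Therefore

$$\bar\eta_\kappa(T,\pi)-\bar\eta_{2\kappa}(T',\pi)\le7\,\mathbb E|X_\infty|.$$

Let $W$ be the martingale of conditional expectations of $\operatorname{sign}X_\infty$. For an active path $\tau$, let $dX,dW$ be the increments at its last step, and set

$$g(\tau)=\max\{|dW|/2,\ \ell(z_\tau)\}.$$

With $w=p_T(\tau^-)/(p_T+p_{T'})(\tau^-)\in[1/3,2/3]$, we have

$$dX=\frac{2w(1-w)(T-T')}{wT+(1-w)T'}(z_\tau),\qquad\text{so}\qquad\tfrac23\ell\le|dX|\le\tfrac32\ell.$$

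The mixture probability $\bar p(\tau)=(p_T+p_{T'})(\tau)/2$ lies between $\frac14q(\tau)(T+T')(z_\tau)$ and $q(\tau)(T+T')(z_\tau)$. Orthogonality of martingale increments now gives

$$\mathbb E|X_\infty|=\mathbb E\sum dW\,dX\le3\sum_\tau\bar p(\tau)g(\tau)\ell(z_\tau)\le3|S|,$$

which proves (3).

Given a balanced prefix $\omega$, each martingale has expected future quadratic variation at most one. Since $g^2\le\frac14dW^2+\frac94dX^2$, the left side of (4) is at most $4\cdot\frac52\,\bar p(\omega)\le15p_T(\omega)$. ∎

### A.4 Proof of Lemma 4

Write $\phi=\phi_{R,\mathbf U}$ and $\chi=H^2\epsilon(\mathbf P)+H\zeta\xi$. Wherever $\phi(z)\ne0$, we have $|U-T|+|U'-T'|=f(z,1)|T-T'|$. At those transitions,

$$\frac{U-U'}{T-T'}\ge1-f(z,1),\qquad U+U'\le2(T+T').$$

The first inequality gives

$$\mathbb E_{\hat\mu\otimes U}\phi-\mathbb E_{\hat\mu\otimes U'}\phi\ge\sum_z\nu[R,f](z,1)\,(1-f(z,1))=|R^f|.$$

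Next, $\hat\mu(x)|\phi(z)|\le\sum q(\tau)g(\tau)$, where the sum is over $\tau\to z$ with $R(\tau)>0$. Cauchy–Schwarz and (2) give $\hat\mu(x)\phi(z)^2\le H\zeta\sum q(\tau)g(\tau)^2$. Hence

$$\mathbb E_{\hat\mu\otimes U}\phi^2+\mathbb E_{\hat\mu\otimes U'}\phi^2\le2H\zeta\,\mathcal V(R).$$

Lemma 10(c), with $\mathbf A=\mathbf U$, gives $\hat\mu|\phi|\le120H\min\{\rho^\pi_U,\rho^\pi_{U'}\}$. Combine this with Lemma 2(c) and $|\phi|\le H\zeta$. Replacing $\hat\mu\otimes U$ by $\mu'\otimes P$ then changes the mean of $\phi$ by $O(\chi)$ and the mean of $\phi^2$ by $O(H\zeta\chi)$. The same holds for $U'$ and $P'$.

Both dynamics pass the test. With $b=H\zeta L/n$, the triangle inequality through $\hat{\mathbb E}\phi$ gives

$$|R^f|\lesssim\chi+\sqrt{b(\mathcal V(R)+\chi)}+b\lesssim\chi+\sqrt{b\,\mathcal V(R)}+b.\qquad∎$$

### A.5 Proof of Lemma 5

We construct the list greedily and bound its length with Lemma 11. The functions $c,d$ and the measure $m$ of Lemma 10 do not depend on the policy.

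**Step 1: Construction.** While some admissible pair $\mathbf P_l$ is undetected, choose a policy $\pi_l$ that witnesses its admissibility. Let $S_l$ be the weak signal of $(\pi_l,\mathbf T,\kappa)$, and let $f_l=d(\mathbf T,\mathbf P_l)$. The label of $\mathbf P_l$ at $\pi_l$ is $\mathbf T$. By (5) and Lemma 10(d),

$$|S_l|-|S_l^{f_l}|=\langle\nu[S_l,f_l],f_l\rangle\le\theta:=960H\epsilon_0\le\Delta.$$

We can therefore scale $S_l^{f_l}$ down to a measure $R_l$ of mass $2\Delta$. Append $(\pi_l,R_l)$ to the list, and put $\nu_l=\nu[R_l,0]$.

Since $\nu_l\le\nu[S_l,f_l]$, we have

$$\langle\nu_l,f_l\rangle\le\theta.\tag{7}$$

Lemma 10 also gives $\nu_l\le Bm$ and $|\nu_l|\le Z$, where $B=60\beta H\zeta$ and $Z=20H\Delta\log(e/\Delta)$.

**Step 2: A missed pair deletes much of an earlier signal.** Fix $k<l$. Let $\mathbf U$ be the label of $\mathbf P_l$ at $\pi_k$, and put

$$f=d(\mathbf T,\mathbf U),\qquad\lambda_{kl}=f\,\nu[R_k,f]\le\nu_k.$$

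Index $k$ does not detect $\mathbf P_l$, so (5) gives $|\lambda_{kl}|>\Delta$. For fixed $k$, the measure $\lambda_{kl}$ is determined by $\mathbf U$. It therefore takes at most $M^2$ values.

**Step 3: The deleted mass barely overlaps the later signal.** Put

$$f'=d(\mathbf U,\mathbf P_l),\qquad f^+=\min\{1,f+f'\},\qquad\nu'=\nu[R_k,f^+].$$

The triangle inequality gives $f^+\ge f_l$ and $f\le f_l+f'$. Lemma 10(d), applied at $\pi_k$, gives $\langle\nu',f'\rangle\le\theta$. Also, by (5),

$$|\lambda_{kl}|\le|R_k|-|R_k^{f^+}|=\langle\nu',f^+\rangle\le\langle\nu',f\rangle+\theta.$$

Thus $\lambda_{kl}-f\nu'$ is a nonnegative measure of mass at most $\theta$, and

$$\lambda_{kl}\le(\lambda_{kl}-f\nu')+f'\nu'+f_l\nu'.$$

Multiply by $\nu_l/m$ and sum over marks. Use $\nu_l\le Bm$ for the first two terms. Use $\nu'\le Bm$ and (7) for the third. This gives

$$\sum_y\frac{\lambda_{kl}(y)\nu_l(y)}{m(y)}\le3B\theta\le2^{-10}\Delta^2.$$

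Lemma 11 now applies with $J=M^2$. We have $Z/\Delta\lesssim H\log n$ and $B/Z\le6n^2$, so the length obeys (a). The construction therefore stops, and at that point (b) holds. ∎

### A.6 Proof of Theorem 6

Work on $\mathcal E$. Let $\mathbf P=(P,P')$ be either ordering of $T^\star$ and $\hat T$. Fix $\pi\in\Pi$ and $\kappa\in\{\zeta/2,\zeta\}$. Let $\mathbf T$ be the label of $\mathbf P$ at $\pi$, and let $S$ be the corresponding signal. Put $\chi=H^2\epsilon+H\zeta\xi$. Because $|S|\le15$, any bound below that has a term exceeding one is automatic.

**Strong signal.** Apply Lemma 4 with $\mathbf U=\mathbf T$, so that $f=0$. The test with $\beta=0$ gives

$$|S|\lesssim\chi+\sqrt v.\tag{8}$$

For $\beta\in\mathcal B$, the definition of the strong part gives $\mathcal V(S^{>\beta})\le|S^{>\beta}|/\beta$. Solving the resulting quadratic inequality yields

$$|S^{>\beta}|\lesssim\chi+v/\beta.\tag{9}$$

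**Weak signal.** We claim that, for $\beta\in\mathcal B$,

$$|S^{\le\beta}|\lesssim\chi+\sqrt{\beta u}+\sqrt{v_0}.\tag{10}$$

This is immediate if $|S^{\le\beta}|<3/n$. Otherwise take the largest $\Delta\in\mathcal B$ with $3\Delta\le|S^{\le\beta}|$, so that $|S^{\le\beta}|\le15\Delta$.

If $\epsilon>\epsilon_0$, then $\Delta\lesssim H\epsilon+\sqrt{\beta u}$. If $\epsilon\le\epsilon_0$, then $\mathbf P$ is admissible and hence detected. Lemma 4, applied to the detecting test, gives $\Delta\lesssim\chi+\sqrt{v_0}$. This proves (10).

**Choice of $\beta$.** Taking $\beta=1$ in (10) gives $|S|\lesssim\chi+\sqrt u+\sqrt{v_0}$. If $u\le v^2$, then $\sqrt u\le(uv)^{1/3}$, so the cube-root bound follows too.

Otherwise put $\beta^*=(v^2/u)^{1/3}<1$. If $\beta^*<1/n$, then $(uv)^{1/3}=v/\beta^*\ge1$ and there is nothing to prove. In the remaining case, apply (9) and (10) with a grid point within a factor two of $\beta^*$. Together with (8), this shows

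$$|S|\lesssim\Gamma:=\chi+\min\{\sqrt v,\ \psi(u,v)+\sqrt{v_0}\}.$$

**Planning.** Lemmas 2(c) and 3 give $\bar\eta_\kappa(P,\pi)\le\bar\eta_{2\kappa}(P',\pi)+C\Gamma$. This holds for every policy, both caps and both orderings. Hence, for every $\pi\in\Pi$,

$$\begin{aligned}
\eta(T^\star,\hat\pi)&\ge\bar\eta_{2\zeta}(T^\star,\hat\pi)\ge\bar\eta_\zeta(\hat T,\hat\pi)-C\Gamma\ge\bar\eta_\zeta(\hat T,\pi)-C\Gamma\\
&\ge\bar\eta_{\zeta/2}(T^\star,\pi)-2C\Gamma\ge\eta(T^\star,\pi)-H\epsilon_\mu(\pi)-2C\Gamma.\qquad∎
\end{aligned}$$

### A.7 Proof of Theorem 7

Let $\mathcal P=\{P:\epsilon(P)=0\}$ and $\mathcal X^\pi_U=\operatorname{supp}\rho^\pi_U$. If $P\in\mathcal P$ has label $U$ at $\pi$, then $\rho^\pi_P=\rho^\pi_U$, and $P=U$ on $\mathcal X^\pi_U$. Define

$$h^2_{\mathbf U}(x)=1-\sum_{s'}\sqrt{U(z)U'(z)},\qquad I(\pi,\mathbf U)=\{i:x_i\in\mathcal X^\pi_U\cap\mathcal X^\pi_{U'}\},$$

and let $D(\pi,\mathbf U)=\sum_{i\in I(\pi,\mathbf U)}h^2_{\mathbf U}(x_i)$. Set

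$$L=\log(8M^3/\delta),\qquad t=\lceil120HL\log(en)\rceil,\qquad\Lambda=t\log(n+1)+8L.$$

**Algorithm.** A *certificate* is a pair $(J,\mathbf T)$ with $J\subseteq[n]$, $|J|\le t$ and $\mathbf T\in\mathcal T^2$. A policy $\pi$ *answers* it if every $\mathbf P\in\mathcal P^2$ that agrees with $\mathbf T$ on $\{x_i:i\in J\}$ has a label $\mathbf U$ at $\pi$ with $D(\pi,\mathbf U)\ge\Lambda$.

For each certificate that has an answer in $\Pi$, put one answer in $\Pi_0$. This set depends on the data only through $x_1,\dots,x_n$, and $|\Pi_0|\le M^2(n+1)^t$.

Discard $P'\in\mathcal P$ if there are $\pi\in\Pi_0$ and $U\in\mathcal T$ such that the label $U'$ of $P'$ at $\pi$ satisfies

$$D(\pi,\mathbf U)\ge\Lambda\qquad\text{and}\qquad\prod_{i\in I(\pi,\mathbf U)}U(z_i)>\prod_{i\in I(\pi,\mathbf U)}U'(z_i).$$

Return a policy in $\Pi$ that maximizes the minimum return over the remaining dynamics.

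**Step 1: The likelihood tests are correct.** Condition on $x_1,\dots,x_n$. Suppose $U$ is the label of $T^\star$ at $\pi$ and $D(\pi,\mathbf U)\ge\Lambda$. The square root of the likelihood ratio of $U'$ to $U$ on $I(\pi,\mathbf U)$ has mean $\prod_i(1-h^2_{\mathbf U}(x_i))\le e^{-\Lambda}$.

By Markov's inequality and a union bound over $\Pi_0\times\mathcal T$, the true label strictly wins all such comparisons with probability at least $1-\delta/8$. On this event $T^\star$ is retained. Moreover, $P'$ is discarded whenever $(T^\star,P')$ agrees with a certificate that has an answer.

**Step 2: The comparator supplies certificates.** Let $\pi$ maximize the right side of the theorem. This policy is not random. Let $T$ be the label of $T^\star$ at $\pi$, and put

$$\zeta=\zeta_\pi,\qquad\Delta=\sqrt{120H\zeta\Lambda/n}.$$

We may assume $\Delta\le1$. For the analysis only, take $\hat\mu=\mu$ and $\kappa=\zeta$. Then $\bar\eta_\kappa(T,\pi)=\eta(T^\star,\pi)$.

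Fix $T'\in\mathcal T$ with $\eta(T',\pi)<\eta(T^\star,\pi)-42\Delta$. By Lemma 3, the signal for $\mathbf T=(T,T')$ can be scaled down to a measure $R$ of mass $2\Delta$. Let $\nu$ be the $x$-marginal of $\nu[R,0]$. It is supported on $\mathcal X^\pi_T\cap\mathcal X^\pi_{T'}$. Lemma 10 gives $\nu\le60H\zeta\mu$ and $|\nu|\le20H\Delta\log(en)$.

For $\mathbf U\in\mathcal T^2$, define

$$Y_{\mathbf U}=\{x\in\mathcal X^\pi_U:U(x)\ne T(x)\}\cup\{x\in\mathcal X^\pi_{U'}:U'(x)\ne T'(x)\}.$$

Suppose first that $\nu(Y_{\mathbf U})\le\Delta$. Then the paths avoiding $Y_{\mathbf U}$ have $R$-mass at least $\Delta$. By induction along such a path, its state-action pairs lie in $\mathcal X^\pi_U\cap\mathcal X^\pi_{U'}$, and $\mathbf U=\mathbf T$ at each of them. Use Cauchy–Schwarz, (2), (4) and the inequality $\sum_{s'}(U-U')^2/(U+U')\le4h_{\mathbf U}^2$ to get

$$\Delta^2\le60H\zeta\sum_{x\in\mathcal X^\pi_U\cap\mathcal X^\pi_{U'}}\mu(x)h^2_{\mathbf U}(x).$$

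Thus $\mathbb E D(\pi,\mathbf U)\ge2\Lambda$. By Chernoff's bound, $D(\pi,\mathbf U)\ge\Lambda$ except with probability $e^{-\Lambda/4}\le e^{-L}$.

To exclude the other labels, put each index $i$ in $J$ independently with probability $L\nu(x_i)/(n\Delta\mu(x_i))$, which is at most one. Over the joint draw of the data and $J$, a set of $\nu$-mass above $\Delta$ is missed with probability at most $e^{-L}$. Also, $|J|$ is binomial with mean at most $t/6$, so it exceeds $t$ with probability at most $2^{-t}\le e^{-L}$.

Take a union bound over $T'$ and $\mathbf U$. With probability at least $1-3\delta/8$, every such $T'$ has a set $J$ of size at most $t$ with the following property: whenever $\{x_i:i\in J\}$ misses $Y_{\mathbf U}$, we have $D(\pi,\mathbf U)\ge\Lambda$.

**Step 3: Conclusion.** Suppose $\mathbf P\in\mathcal P^2$ agrees with $\mathbf T$ on these points and has label $\mathbf U$ at $\pi$. Then none of the points lies in $Y_{\mathbf U}$. Hence $\pi$ answers $(J,\mathbf T)$.

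If $P'\in\mathcal P$ has label $T'$ at $\pi$, then $(T^\star,P')$ agrees with $\mathbf T$ on the support of $\nu$. Step 1 shows that $P'$ is discarded. All retained dynamics therefore give $\pi$ a return of at least $\eta(T^\star,\pi)-42\Delta$. Since $T^\star$ is retained, $\eta(T^\star,\hat\pi)$ is at least this large. Finally, $\Lambda\lesssim H\log(M/\delta)\log^2n$. ∎

### A.8 Proof of Theorem 8

For the upper bound, take $\delta=1/n$ in Theorem 6 and write $v_N=H\zeta\log N/n$. Then $v\lesssim v_N+v_0$, so $\psi(u,v)\lesssim\psi(u,v_N)+\sqrt{v_0}$. Also $\sqrt{v_0}\lesssim E\sqrt H\log n$.

We prove the lower bound one term at a time. Each instance has absorbing states $s_g,s_b$ with rewards $1/H$ and $0$. Other rewards are zero unless specified. At states where no choice is described, all actions are equivalent, and $\Pi$ and $\mu$ use one fixed action.

**The term $\psi$.** Let $A=\lfloor H\zeta/8\rfloor\ge4$ and $\alpha,\beta\in(0,1]$. From $s_0$, move to a context $o\in\{0,\dots,A\}^N$ with independent coordinates. Each coordinate is $0$ with probability $1-\alpha$ and otherwise uniform on $[A]$. Policy $\pi_k$ plays $o_k$.

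The next state is $s_g$ or $s_b$. Under $P_k$, the probability of $s_g$ is

$$\tfrac12+\tfrac\beta4\ \text{ if }a=0,\qquad\tfrac12+\tfrac\beta2\ \text{ if }a=o_k\ne0,\qquad\tfrac12\ \text{ otherwise}.$$

The two models $T_0,T_1$ use probabilities $1/2$ and $(1+\beta)/2$, respectively, for every nonzero action. They agree with $P_k$ elsewhere.

Let $\mu$ give mass $1/4$ to $s_0$ and $1/8$ to each absorbing state. With the remaining mass it draws a context from the law above. It then plays $0$ with probability $1/2$, and a uniform nonzero action otherwise. Every density ratio is at most $\max\{8,4A/H\}\le\zeta/2$.

Under $P_k$, the model $T_1$ is exact for $\pi_k$. For $l\ne k$, we have $\Pr(o_l=o_k\ne0)=\alpha^2/A$. The local error of $T_0$ for $\pi_l$ is thus at most $\alpha^2\beta/(HA)$. The KL divergence of the data under $P_k$ from the data under $T_0$ is at most $n\alpha\beta^2/(4A)$. We impose

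$$\alpha^2\beta\le u':=\min\{1,HA\epsilon\},\qquad\alpha\beta^2\le v':=\min\{1,A\log N/n\}.\tag{11}$$

Then $\epsilon(P_k)\le\epsilon$. For uniform $k$, the mutual information between $k$ and the data is at most $\frac14\log N$. By Fano's inequality and $N\ge4$, every estimator of $k$ errs with probability at least $1/4$.

For an arbitrary policy, let $w$ be the probability of a nonzero action and $w_k$ the probability of playing $o_k\ne0$. Its regret under $P_k$ is

$$\frac{\gamma^2\beta}{2}\Big(\frac\alpha2+\frac w2-w_k\Big)\ge0.$$

For $k\ne l$ we have $w_k+w_l\le w+\alpha^2/A$, so the two regrets sum to at least $\alpha\beta/16$. A policy therefore has regret below $\alpha\beta/32$ for at most one index. It follows that $\mathfrak R\ge\alpha\beta/128$.

For $\epsilon>0$, the following choices satisfy (11):

$$(\alpha,\beta)=\begin{cases}(\sqrt{u'},\,1)&\text{if }u'\le v'^2,\\(1,\,\sqrt{v'})&\text{if }v'\le u'^2,\\\big((u'^2/v')^{1/3},\,(v'^2/u')^{1/3}\big)&\text{otherwise.}\end{cases}$$

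In each case, $\alpha\beta\ge\psi(u',v')\gtrsim\min\{1,\psi(u,v_N)\}$.

**The term $E$.** Use the same construction with $M$ policies, $\alpha=1$ and $\mathcal T=\{P_1,\dots,P_M\}$. There is no misspecification, so only the information constraint remains. Taking $\beta^2=\min\{1,A\log M/n\}$ gives $\mathfrak R\gtrsim\min\{1,E\}$.

**The term $H^2\epsilon$.** Assume $\epsilon>0$. Choose a rational $p$ between $\frac12\min\{H\epsilon,\frac12\}$ and $\min\{H\epsilon,\frac12\}$. Take states $1,\dots,K$ with reward $1/H$, where $pK$ is an integer.

In both models, the first action at $s_0$ enters one of these states uniformly. Under $T_0$, each of them is absorbing. Under $T_1$, each moves to $s_b$ with probability $p$ and otherwise stays. The two returns are $\gamma$ and $\gamma/(1+\gamma Hp)$, and their difference is of order $\min\{1,H^2\epsilon\}$. The second action at $s_0$ moves to $s_g$ or $s_b$ with known probabilities, chosen so that its return is the midpoint. Let $\Pi$ consist of these two choices.

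For $Y\subset[K]$ of size $pK$, let $P_Y$ agree with $T_0$ except for two changes. The first action enters $[K]\setminus Y$ uniformly, and states in $Y$ move immediately to $s_b$. Those states are never visited, so $\epsilon(P_Y)\le p/H\le\epsilon$.

Let $\mu$ give mass $1/8$ to each action at $s_0$, mass $1/4$ to each of $s_g,s_b$, and mass $1/4$ uniformly to $[K]$. All density ratios are at most $8$.

Draw $Y$ uniformly and let $K\to\infty$. Under $T_1$, with probability tending to one, no state of $[K]$ appears in two different samples. Consider such a dataset, with $n_0$ entries from $s_0$ into $[K]$, $n_1$ self-loops in $[K]$ and $n_2$ exits from $[K]$. The probability that $Y$ is consistent with it tends to $(1-p)^{n_0+n_1}p^{n_2}$, uniformly over these datasets. For a consistent $Y$, the likelihood ratio of $P_Y$ to $T_1$ is the reciprocal of this number.

The mixture of the $P_Y$ data laws thus approaches the $T_1$ data law in total variation. The optimal actions differ in the two cases, and the two regrets of any policy sum to half the difference of the returns. Hence $\mathfrak R\gtrsim\min\{1,H^2\epsilon\}$. ∎

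### A.9 Proof of Proposition 9

From $s_0$, move uniformly to one of $4n^2$ contexts. Action $0$ leads to an absorbing state with reward $1/(2H)$. Actions $1$ and $2$ lead to $s_b$ under $T^\star$ and to $s_g$ under the second model $T_1$.

Let $\Pi$ contain the safe policy that always plays $0$, together with all maps from contexts to $\{1,2\}$. The policies and models generate three value functions, each constant across contexts. Let $\mathcal G$ consist of these. Let $\mu$ give mass $1/8$ to $s_0$ and to each absorbing state, and spread the rest uniformly over context-action pairs. Under either model, all density ratios are at most $8$.

With probability at least $3/4$, no context is the starting state of two samples. Then some policy using only actions $1$ and $2$ avoids every observed context-action pair. Paired with $T_1$, it has zero penalty in (6) and objective $\gamma^2$. The safe policy has objective at most $\gamma^2/2$. The maximizer is therefore a policy with true return zero, while the safe policy has true return $\gamma^2/2$. ∎

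## B Helper Lemmas

**Lemma 10.** Fix a configuration, $\beta\in(0,1]$ and $0\le R\le S^{\le\beta}$. Define $m(z,0)=m(z,1)=\hat\mu(x)(T+T')(z)/4$, so that $|m|\le1$.

(a) $\nu[R,0]\le60\beta H\zeta\,m$.

(b) If $|R|=2\Delta$ with $0<\Delta\le1$, then $|\nu[R,0]|\le20H\Delta\log(e/\Delta)$.

(c) If $d(\mathbf T,\mathbf A)\le f\le1$, then $\nu[R,f](y)\le120H\min\{\rho^\pi_A(x),\rho^\pi_{A'}(x)\}\,c(y)$.

(d) If, in addition, $\mathbf U$ is the label of $\mathbf A$ at $\pi$, then $\langle\nu[R,f],d(\mathbf U,\mathbf A)\rangle\le960H\epsilon(\mathbf A)$.

*Proof.* The definition of the weak part and (4) give

$$R(\tau)\le\beta q(\tau)g(\tau)^2(T+T')(z_\tau),\qquad\sum_{\tau\succ\omega}R(\tau)\le15\beta p_T(\omega).\tag{12}$$

Sum the first inequality over $\tau\to z$ and the second over balanced $\omega\to z$. By (2), these give (a) for the marks $(z,1)$ and $(z,0)$, respectively.

By (12), the paths of length greater than $h$ have $R$-mass at most $15\gamma^h$. Hence

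$$|\nu[R,0]|\le\sum_{h\ge0}\min\{2\Delta,15\gamma^h\}.$$

Splitting the sum at $\lceil H\log(1/\Delta)\rceil$ proves (b).

For (c), at every mark $(z,0)$ we have $(1-f)T\le A$ and $(1-f)T'\le A'$. Also $q\le2q_{T'}$ on active paths. An active path $\omega$ of length $h$ therefore satisfies

$$q(\omega)\prod_{j<h}(1-f(y_j))\le2\min\{q_A(\omega),q_{A'}(\omega)\}.\tag{13}$$

Suppose $\omega\to z$. As a complete path, it carries mass $R(\omega)\le q(\omega)c(z,1)$. If it has active extensions, it is balanced, so $T'(z)/T(z)\in[1/4,4]$. By (12), those extensions carry mass at most $15q(\omega)T(z)\le60q(\omega)c(z,0)$. Combining these bounds with (13) and summing with (2) proves (c).

For (d), multiply (c) by $d(\mathbf U,\mathbf A)\le(|U-A|+|U'-A'|)/c$ and sum over both marks. The result is at most

$$480H\big(\mathbb E_{\rho^\pi_A}\mathrm{TV}(U,A)+\mathbb E_{\rho^\pi_{A'}}\mathrm{TV}(U',A')\big)\le960H\epsilon(\mathbf A).\qquad∎$$

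**Lemma 11 (Packing).** Let $m$ be a measure on a finite set with $|m|\le1$. Let $\nu_1,\dots,\nu_K$ be measures with $\nu_k\le Bm$ and $|\nu_k|\le Z$, and let $0<\Delta\le Z$. Suppose that for every $k<l$ there is a measure $0\le\lambda_{kl}\le\nu_k$ with

$$|\lambda_{kl}|\ge\Delta,\qquad\sum_y\frac{\lambda_{kl}(y)\nu_l(y)}{m(y)}\le2^{-10}\Delta^2.$$

Suppose also that, for each $k$, the measures $\lambda_{kl}$ take at most $J$ distinct values. Then

$$K\le2(1+B/Z)^t,\qquad t=\lceil8(Z/\Delta)\log(8J)\rceil.$$

*Proof.* Extend $\nu_k/Z$ to a probability distribution $p_k$ by placing the missing mass on a new point $\bot$. Put $\alpha=\Delta/Z$.

Draw $k$ uniformly, and draw $y_1,\dots,y_t$ independently from $p_k$. Then draw $l$ afresh from the posterior of $k$ given these points. The pair $(k,l)$ is exchangeable. We show that $k=l$ with probability at least $1/2$.

Define $Q(y)=\lambda_{kl}(y)/\nu_k(y)$ if $k<l$ and $y\ne\bot$, and $Q(y)=0$ otherwise. Given $k$, there are at most $J$ functions $\lambda_{kl}/\nu_k$. Each takes values in $[0,1]$ and has $p_k$-mean at least $\alpha$. By Chernoff's bound, all their sample means are at least $\alpha/2$, except with probability $Je^{-t\alpha/8}\le1/8$. Symmetry of the sample points gives

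$$\mathbb E\,Q(y_1)\ge\frac\alpha2\Big(\Pr(k<l)-\frac18\Big).\tag{14}$$

For an upper bound, condition on $y_2,\dots,y_t$. Let $w$ be the resulting posterior of $k$, and let $\bar p=\sum_kw_kp_k$. The conditional probability of $(k,l,y_1=y)$ is

$$w_kw_l\,p_k(y)p_l(y)/\bar p(y).$$

Points $y\ne\bot$ with $\bar p(y)<\alpha m(y)/32$ contribute at most $\alpha/32$ to the mean of $Q(y_1)$. The other points contribute at most

$$\frac{32}{\alpha Z^2}\sum_{k<l}w_kw_l\sum_y\frac{\lambda_{kl}(y)\nu_l(y)}{m(y)}\le\frac\alpha{32}.$$

Comparing with (14) gives $\Pr(k<l)\le1/4$. By exchangeability, $\Pr(k=l)\ge1/2$.

Finally, $l$ is a randomized guess of $k$ from the sample. Therefore

$$\frac12\le\Pr(k=l)\le\frac1K\sum_{y_1,\dots,y_t}\max_k\prod_{i\le t}p_k(y_i)\le\frac{(1+B/Z)^t}{K}.\qquad∎$$
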